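# Reasoning about Actions without Fluents: Tight Bounds on the Length of Programs in Dynamic Linear Time Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Linear Time Temporal Logic (DLTL) indexes its until operator by regular programs without tests, and it defines every ω-regular set of action sequences. In this paper we determine how long the programs must be when a formula may mention only actions. We exhibit deterministic automata with $O(n)$ states, over two actions, for which every equivalent formula contains a program of length $2^{\Omega(n)}$, however large the rest of the formula is. The bound holds for full first-order logic over programs. Thus the exponential gap between automata and regular expressions survives any use of negation, intersection and quantifiers outside the stars. We also show that, for every permutation automaton with an alternating or symmetric group, a first-order definition can be replaced by a single program at quasi-polynomial cost. In the other direction, programs of length $2^{O(n)}$ suffice for every Büchi automaton with $n$ states over a fixed alphabet. Finally, replacing an action theory in temporal Answer Set Programming by a DLTL constraint on its actions has a doubly exponential worst-case cost.

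**Keywords:** Temporal Logic, Regular Programs, Succinctness, Answer Set Programming.

## 1 Introduction

Temporal logics with regular expressions are a common means of describing the behavior of agents and reactive systems. DLTL (Henriksen and Thiagarajan 1999) is among the simplest of them. It is obtained from LTL by attaching a regular program to the until operator, and it defines all ω-regular sets of action sequences.

Giordano, Martelli and Theseider Dupré (2013) built an action language on DLTL and Answer Set Programming (ASP). Their framework offers three ways of saying which action sequences are allowed: laws on fluents, constraints with programs and, in the ASP encoding, until formulas indexed by finite automata. As far as action sequences are concerned, constraints with programs can express whatever the other two can. The question is at what cost.

Automata are exponentially more succinct than regular expressions (Ehrenfeucht and Zeiger 1976), but this does not answer the question. A formula can combine many programs through negation and nested modalities, and this defeats the classical example. That example is the set of walks in a complete graph with named edges, and a short LTL formula says that consecutive edges fit together. To our knowledge, no superpolynomial lower bound was known for translating automata into DLTL. The usual translation, which determinizes a Büchi automaton and then converts it into regular expressions, gives programs of doubly exponential length.

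In this paper we close this gap. Throughout, programs have no tests and are written out as expressions, and the target formula may not use auxiliary fluents.

- For a permutation automaton whose group is alternating or symmetric, any first-order definition with programs of length at most $s$ can be replaced by one program of length $s^{O(\log s)}$, over a fixed alphabet (Theorem 1).
- Over a fixed alphabet with at least two actions, automata with $n$ states need programs of length $2^{\Theta(n)}$ in the worst case. The lower bound holds for deterministic automata and for first-order logic over programs (Theorem 2). The upper bound holds for nondeterministic Büchi automata and for DLTL (Theorem 3).
- Eliminating the fluents from a domain description costs two exponentials. The lower bound holds for a deterministic domain with no causal laws other than inertia (Theorem 4).

The main step shows that, if short programs jointly keep track of an alternating group, then one of them already contains a nontrivial action of that group. It rests on a theorem on permutation groups that Babai (2016) proved for graph isomorphism testing.

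Section 2 recalls DLTL and introduces its first-order extension. Section 3 recalls domain descriptions and presents our main example. Section 4 relates programs to permutation automata. Sections 5 and 6 deal with the translation of automata and of domain descriptions, and Section 7 discusses related work. The proofs are in the appendices.

## 2 Dynamic Linear Time Temporal Logic

Let $\Sigma$ be a finite set of actions. *Programs* are given by
$$\pi ::= a \mid \pi_1+\pi_2 \mid \pi_1;\pi_2 \mid \pi^* \qquad (a\in\Sigma),$$
and $[[\pi]]\subseteq\Sigma^*$ is the language of $\pi$ as a regular expression. The *length* of a program is the number of nodes of its syntax tree.

The DLTL formulas *over actions* are
$$\alpha ::= \top \mid \neg\alpha \mid \alpha\vee\beta \mid \alpha\,\mathcal U^\pi\beta .$$
They are evaluated at the positions $t\in\mathbb N$ of a word $\sigma\in\Sigma^\omega$. We write $\sigma[t,t')$ for the sequence of actions at positions $t,\dots,t'-1$. The formula $\alpha\,\mathcal U^\pi\beta$ holds at $t$ if there is $t'\ge t$ such that $\sigma[t,t')\in[[\pi]]$, $\beta$ holds at $t'$, and $\alpha$ holds at $t,\dots,t'-1$. A formula *defines* the set of words in which it holds at position 0. General DLTL formulas may also contain fluents as atomic propositions.

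We write $\langle\pi\rangle\alpha$ for $\top\,\mathcal U^\pi\alpha$. Reading $\Sigma$ as the sum of all actions, we put $\bigcirc\alpha=\langle\Sigma\rangle\alpha$ and $\mathcal U=\mathcal U^{\Sigma^*}$. The operators $\Diamond$ and $\Box$ are derived as usual.

Our lower bounds hold in a richer language, which we call FO(Prg). It is first-order logic over positions, with three kinds of atoms:

- $x<y$;
- $a(x)$, meaning that the action at $x$ is $a$;
- $\pi(x,y)$, meaning that $x\le y$ and $\sigma[x,y)\in[[\pi]]$.

We also interpret FO(Prg) on finite words, which are given a last position carrying no action.

By writing out the semantics, every DLTL formula over actions becomes an FO(Prg) sentence with the same programs. The same is true of formulas with past modalities, and of expressions built from programs by union, concatenation, intersection and complement.

## 3 Action theories and their traces

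We follow Giordano et al. (2013). A *domain description* is a pair $D=(\Pi,\mathcal C)$. Here $\mathcal C$ is a finite set of DLTL formulas, which may mention fluents, and $\Pi$ is a finite set of laws of four kinds:

- action laws $\Box([a]l\leftarrow Body)$;
- dynamic causal laws $\Box(\bigcirc l\leftarrow Body)$;
- static causal laws $\Box(l\leftarrow Body)$;
- initial state laws $l\leftarrow Body$.

In each case $l$ is a fluent literal or $\bot$, and the body is a list of fluent literals, possibly under default negation. The body of an action law may also contain literals $[a]l'$, and that of a dynamic causal law literals $\bigcirc l'$. A fluent $f$ is *inertial* if $\Pi$ contains $\Box(\bigcirc f\leftarrow f,\ not\bigcirc\neg f)$ and the symmetric law for $\neg f$.

Given $\sigma\in\Sigma^\omega$, instantiate the causal laws at every position, the laws for $a$ wherever $a$ occurs, and the initial state laws at position 0. A *temporal answer set* is a pair $(\sigma,S)$ where $S$ is a consistent answer set of the resulting ground program. It is an *extension* of $D$ if it gives every fluent a value at every position and satisfies $\mathcal C$. The set of *traces* of $D$ is
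$$Tr(D)=\{\sigma : (\sigma,S)\text{ is an extension of }D\text{ for some }S\}.$$

**Example 1.** A panel has $n\ge4$ switches, described by inertial fluents $f_1,\dots,f_n$ which are initially false. For every $i$ and every set $J$ of at most two other indices, the action $flip(i,J)$ toggles switch $i$ if all the switches in $J$ are on. Otherwise it has no effect. The action $check$ has no effect, and can be executed only when all switches are off. Writing $f_J$ for the list of the $f_j$ with $j\in J$, the laws are
$$\Box([flip(i,J)]f_i\leftarrow\neg f_i,f_J),\qquad \Box([flip(i,J)]\neg f_i\leftarrow f_i,f_J),\qquad \Box([check]\bot\leftarrow f_i).$$
There are no constraints. We call this domain description $D_n$. It has $O(n^3)$ actions and laws. If $u$ is a sequence of flips, then $u\,check^\omega$ is a trace exactly when $u$ leaves all the switches off.

## 4 Programs and permutation automata

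In this section automata may be nondeterministic and may have $\varepsilon$-transitions. We first record the tree structure which an automaton inherits from a program.

**Definition 1.** An automaton has *shape* $(N,c)$ if its states can be partitioned into possibly empty *bags* of at most $c$ states, indexed by the nodes of a tree with at most $N$ nodes and degree at most 3, so that every transition stays within a bag or joins two adjacent bags.

**Proposition 1.**
1. For every program $\pi$ of length $s$ there is an automaton $\mathcal N_\pi$ of shape $(s,3)$ accepting $[[\pi]]$.
2. If an automaton of shape $(N,c)$ over $\Sigma$ accepts some nonempty word, then the nonempty words it accepts form the language of a program of length $|\Sigma|^{O(1)}(2N)^{O(c)}$.

For a nonempty word $w$, let $\mathcal N(w)$ be the Boolean matrix whose entry $(p,q)$ is 1 when $w$ labels a path from $p$ to $q$ in $\mathcal N$.

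**Definition 2.** A nonempty word $w$ is *idle* for a family of automata if $\mathcal N(ww)=\mathcal N(w)$ for every $\mathcal N$ in the family. It is idle for a sentence if it is idle for the automata $\mathcal N_\pi$ of the programs in that sentence.

A sentence cannot count the repetitions of an idle word.

**Proposition 2.** For every FO(Prg) sentence $\psi$ there is $k_0$ with the following property. If $w$ is idle for $\psi$, $u$ is finite, and $v$ is finite or infinite, then $\psi$ has the same truth value on all the words $uw^kv$ with $k\ge k_0$.

**Definition 3.** A *giant automaton* is a deterministic automaton $\mathcal A$ over an alphabet $\Gamma$, with $n\ge9$ states, such that:

- every letter permutes the states;
- these permutations generate a group $G$ containing the alternating group $\mathrm{Alt}(n)$;
- some but not all states are final.

We write $\varphi(u)\in G$ for the permutation induced by $u\in\Gamma^*$. Permutations act on the right.

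By a theorem of Dixon (1969), almost all permutation automata with two or more letters are giant.

We say that a sentence $\psi$ *recognizes* $L\subseteq\Gamma^*$ if there is a fixed word $\tau$ such that, for all $u\in\Gamma^*$, $u\tau\models\psi$ if and only if $u\in L$. The word $\tau$ may be empty, finite or infinite, and both $\tau$ and $\psi$ may use actions outside $\Gamma$.

Every giant automaton has the following property.

> (∗) If $\varphi(w)\ne1$, there are $u,v\in\Gamma^*$ such that the membership of $uw^kv$ in $L(\mathcal A)$ is not eventually constant in $k$.

To see this, take a state $x$ moved by $\varphi(w)$ and a word $u$ leading to $x$. As $G$ is 2-transitive, some $v$ sends $x$ to a final state and $x\varphi(w)$ to a nonfinal one. Now compare $k\equiv0$ with $k\equiv1$ modulo the order of $\varphi(w)$.

By (∗) and Proposition 2, if $\psi$ recognizes $L(\mathcal A)$, then every word of $\Gamma^+$ that is idle for $\psi$ acts as the identity. This is a condition on all the programs of $\psi$ together, and there may be arbitrarily many of them. The next proposition turns it into a condition on one program.

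**Proposition 3.** Let $\mathcal A$ be a giant automaton with $n$ states. Consider a finite family of automata over $\Gamma$, each with fewer than $2^{n-2}$ states, such that $\varphi(w)=1$ for every idle word $w$. Then there are an automaton $\mathcal N$ in the family, a set $C$ of its states, a subgroup $K\le G$ not containing $\mathrm{Alt}(n)$, and a map $f$ from $C$ to the coset space $X=\{Kg:g\in G\}$, such that:

(a) if $q\xrightarrow{a}q'$ is a transition with $q,q'\in C$ and $a\in\Gamma\cup\{\varepsilon\}$, then $f(q')=f(q)\varphi(a)$;

(b) for all $x\in X$ and $u\in\Gamma^*$, some path inside $C$ has label $u$ and starts at a state $q$ with $f(q)=x$.

A first consequence is that, for giant automata, the logic around the programs is of little help.

**Theorem 1.** Let $\mathcal A$ be a giant automaton over $\Gamma$. Suppose that $L(\mathcal A)$ is recognized by an FO(Prg) sentence whose programs have length at most $s$, where $s\ge2$. Then $L(\mathcal A)\setminus\{\varepsilon\}$ is
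1. a union of sets of the form $[[\pi]]\cap[[\pi']]$, with programs of total length $(s|\Gamma|)^{O(1)}$;
2. the language of a single program of length $|\Gamma|^{O(1)}s^{O(\log s)}$.

The constants are absolute. In particular, the bounds do not depend on the size of the sentence.

For tight lower bounds we use expansion. A graph with vertex set $Y$ is a *$\delta$-expander*, where $0<\delta\le1$, if every $U\subseteq Y$ with $|U|\le|Y|/2$ has at least $\delta|U|$ neighbors outside $U$.

**Proposition 4.** Let $\mathcal N,C,X,f$ satisfy (a) and (b), and let $\mathcal N$ have shape $(N,c)$. Let $\Gamma_0\subseteq\Gamma$ be such that $\varphi(\Gamma_0)$ is closed under inverses, and let $Y\subseteq X$ be an orbit of the group generated by $\varphi(\Gamma_0)$. If the graph on $Y$ with edges $\{y,y\varphi(a)\}$, $a\in\Gamma_0$, is a $\delta$-expander, then
$$c(\log_2N+1)\ \ge\ \delta|Y|/4 .$$

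The proofs for this section are in Appendix A.

## 5 Translation of automata to DLTL

Proposition 3 does not let us choose the subgroup $K$. We therefore need generators under which every coset space expands. These are provided by Kassabov (2007).

**Theorem 2.** There is $\eta>0$ such that, for all sufficiently large $n$, some set $P_n\subseteq\{a,b\}^\omega$ has the following properties.
1. $P_n$ is accepted by a deterministic Büchi automaton with $O(n)$ states.
2. Every FO(Prg) sentence defining $P_n$ contains a program of length at least $2^{\eta n}$. In particular, so does every DLTL formula over actions defining $P_n$.

The same holds for a language of finite words accepted by a deterministic finite automaton with $O(n)$ states.

The proof is in Appendix B. The set $P_n$ is a safety property, and an automaton $\mathcal B$ with $O(n)$ states detects its violations. If until formulas may be indexed by automata, as in the ASP encoding of Giordano et al. (2013), then $P_n$ is simply $\neg\langle\mathcal B\rangle\top$. The language of that encoding is therefore exponentially more succinct than DLTL.

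The bound is tight even for nondeterministic automata on infinite words.

**Theorem 3.** The language of every Büchi automaton with $n$ states over $\Sigma$ is defined by a DLTL formula over actions that has polynomially many distinct subformulas in $n$ and programs of length $|\Sigma|^{O(1)}2^{O(n)}$. Written out in full, the formula has length $|\Sigma|^{O(1)}2^{n^{O(1)}}$.

The construction, given in Appendix C, avoids determinization. A subformula marks infinitely many positions, and until formulas compute the transition matrix of the automaton from each mark to the next. The marks are thinned out in rounds, until acceptance can be read off two matrices. Polynomially many rounds suffice.

## 6 Translation of domain descriptions to DLTL

We can now measure what fluents contribute to the action language. Let $|\mathcal C|$ be the total length of the constraints.

**Theorem 4.**
1. For every domain description $D=(\Pi,\mathcal C)$ with $n$ fluents, $Tr(D)$ is defined by a DLTL formula over actions of length $|\Sigma|^{O(1)}2^{2^{O(n+|\mathcal C|)}}$.
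2. Let $\psi$ be a DLTL formula over actions, or an FO(Prg) sentence, all of whose programs have length less than $2^{2^n/(48n^2)-1}$. Then $\psi$ does not define $Tr(D_n)$.
3. For $\psi$ as in (2), there is a finite sequence $z$ of flips with the following property. If $\psi$ holds on all traces of $D_n$, then it holds on $u\,check^\omega$ for every sequence $u$ of flips having $z$ as a factor. If $\psi$ holds only on traces of $D_n$, then it fails on all these words.

Items (2) and (3) are proved in Appendix B, and item (1) in Appendix C.

A long random sequence of flips contains $z$ with probability tending to 1. Item (3) thus also excludes one-sided approximations. A constraint with short programs that admits all the legal checks admits almost all checks, and one that admits only legal checks admits almost none.

## 7 Conclusions and related work

We have determined the cost of the expressive completeness of DLTL over actions. In the worst case, programs are exponentially long in the number of states of an automaton, and doubly exponentially long in the number of fluents of an action theory.

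The lower bound of Ehrenfeucht and Zeiger (1976) uses a growing alphabet. Gelade and Neven (2012) and Gruber and Holzer (2008) obtained lower bounds over fixed alphabets, the latter reaching $2^{\Omega(n)}$ over two letters by means of expanders. These results concern a single regular expression. Theorem 2 gives a bound of the same order for the longest expression in an arbitrary first-order combination.

Several of our ingredients are known.

- Proposition 2 is the easy half of the algebraic description of star-free closure (Straubing 1979; Place and Zeitoun 2019).
- Groups of Boolean matrices were described by Montague and Plemmons (1969).
- The use of a long word to force a path through a whole permutation graph goes back to McNaughton (1967).
- The pursuit argument for Proposition 4 follows the approach of Gruber and Holzer (2008).
- State elimination along separators, used in Proposition 1, appears in Ellul et al. (2005).

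The new step is Proposition 3, which brings Babai's theorem to bear on transition monoids. Babai's proof relies on the classification of finite simple groups, and our lower bounds inherit this dependence.

Vardi and Wolper (1994) showed that automata connectives with finite acceptance are as expressive as those with Büchi acceptance. Theorem 3 is a quantitative result of this kind for DLTL. Its bound on the number of rounds uses a theorem of Jecker (2021). The translation of automata into LTL is studied by Boker et al. (2022).

Lifschitz and Razborov (2006) proved, under a complexity assumption, that logic programs have no short propositional equivalents over the same atoms. Theorem 4 needs no such assumption, but it concerns a different operation, the elimination of the fluents. Its lower bound does not depend on nonmonotonicity.

Our lower bounds cover the test actions of Giordano et al. (2013), which are ordinary letters. They do not cover tests evaluated inside a program, as in Linear Dynamic Logic (De Giacomo and Vardi 2013), nor intersection or complement under a star. They also give no bound on the nesting of stars in programs of unrestricted length, since Proposition 3 applies only below $2^{n-2}$ states. When complement is allowed under stars, three nested stars suffice for every regular language (OpenAI 2026).

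## Appendix A

We prove the results of Section 4. Recall that every nonempty tree has a *centroid*, a node whose removal leaves components with at most half of the nodes each.

**Proof of Proposition 1.** (1) Give each node of the syntax tree a bag with three states $in$, $mid$, $out$. A leaf $a$ has the transition $in\xrightarrow{a}out$. The other nodes have the following $\varepsilon$-transitions, where subscripts refer to the children:

- choice: $in\to in_i$ and $out_i\to out$, for $i=1,2$;
- sequence: $in\to in_1$, $out_1\to mid\to in_2$ and $out_2\to out$;
- iteration: $in\to mid\to out$, $mid\to in_1$ and $out_1\to mid$.

The labels of the paths from $in$ to $out$ at the root form $[[\pi]]$.

(2) We temporarily allow the constants $\varepsilon$ and $\emptyset$. For a subtree $T$ and arbitrary states $p,q$, consider the paths from $p$ to $q$ that have at least one transition and whose intermediate states lie in the bags of $T$. We build an expression for their labels.

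If $T$ is empty, the expression is a sum of labels, of depth $O(1+\log|\Sigma|)$. Otherwise remove a centroid of $T$. If the intermediate states of a path avoid its bag, they all lie in one of the at most three remaining components. These paths are therefore described by a sum of at most three expressions for smaller subtrees. We then admit the states $r$ of the centroid's bag one at a time, by the rule
$$R'(p,q)=R(p,q)+R(p,r);R(r,r)^*;R(r,q).$$
This adds $O(c)$ to the depth. Summing over initial and final states, we obtain an expression of depth $O(c\log(2N)+\log|\Sigma|)$.

For an expression $E$, define an expression $E^-$ for $[[E]]\setminus\{\varepsilon\}$ as follows. Put $a^-=a$, $\varepsilon^-=\emptyset^-=\emptyset$, $(E+F)^-=E^-+F^-$ and $(E^*)^-=E^-;(E^-)^*$. Let $(E;F)^-$ be $E^-;F^-$, plus $E^-$ if $\varepsilon\in[[F]]$, plus $F^-$ if $\varepsilon\in[[E]]$. The depth at most triples, and $\emptyset$ can then be simplified away. The length is at most exponential in the depth. ∎

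**Proof of Proposition 2.** Put $k_r=2^{r+1}-1$. We show the following by induction on $r$, for all $u$ and $v$. If a formula has quantifier rank at most $r$, and its free variables are assigned to positions of $u$ and $v$, then its truth value in $uw^kv$ is the same for all $k\ge k_r$.

For atoms, a segment between two such positions either avoids the factor $w^k$ or contains all of it, and $\mathcal N_\pi(w^k)=\mathcal N_\pi(w)$ for $k\ge1$. Boolean connectives are immediate.

Consider $\exists x\,\theta$, where $\theta$ has rank at most $r$, and let $k\ge k_{r+1}=2k_r+1$. We compare the exponents $k$ and $k+1$. A witness in $u$ or $v$ transfers in both directions by the induction hypothesis.

If the witness lies in one of $k$ copies of $w$, then at least $k_r$ copies lie on one side of it. The induction hypothesis, applied to that stretch, lets us add a copy there. If the witness lies in one of $k+1$ copies, then at least $k_r+1$ copies lie on one side, and we can remove one. ∎

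For Proposition 3 we use the following result.

> **Babai (2016, Theorem 1.3.1(a)).** Let $H$ be a permutation group on a finite set whose orbits have at most $n_0$ points. Let $\chi:H\to\mathrm{Sym}(n)$ be a homomorphism whose image contains $\mathrm{Alt}(n)$. If $n>\max\{8,\,2+\log_2n_0\}$, then there is a point whose stabilizer has an image under $\chi$ that does not contain $\mathrm{Alt}(n)$.

**Proof of Proposition 3.** Let $\mathcal M$ be the disjoint union of the automata in the family.

*A group of matrices that maps onto $G$.* The pairs $(\mathcal M(w),\varphi(w))$, for $w\in\Gamma^+$, form a finite semigroup $S$. Choose an idempotent $(e,1)$ in its minimal ideal. By the standard structure of that ideal, $(e,1)S(e,1)$ is a group with identity $(e,1)$. Its second projection is onto $G$. Its first projection is the group
$$H=\{e\,\mathcal M(w)\,e : w\in\Gamma^+\}.$$
A pair $(e,g)\in S$ comes from a word with matrix $e$. That word is idle, so $g=1$. The first projection thus has trivial kernel. Hence $\chi(e\,\mathcal M(w)\,e)=\varphi(w)$ defines a homomorphism from $H$ onto $G$.

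*A faithful action with small orbits.* Call a state $p$ *recurrent* if $e(p,p)=1$. Since $e=e^k$ for all $k\ge1$, the pigeonhole principle gives:

> (†) If $e(p,q)=1$, then $e(p,r)=e(r,q)=1$ for some recurrent $r$.

For recurrent states $p,q$ and $g\in H$, write $p\sim_gq$ if $g(p,q)=g^{-1}(q,p)=1$, the inverse being taken in $H$. Then $p\sim_gq$ implies $q\sim_{g^{-1}}p$, and $p\sim_gq\sim_{g'}r$ implies $p\sim_{gg'}r$. In particular, $\sim_e$ is an equivalence relation on the recurrent states. Let $\Omega$ be its set of classes.

For every recurrent $p$ and every $g\in H$, there is $r$ with $p\sim_gr$. Indeed, $(geg^{-1})(p,p)=1$. Applying (†) to the middle factor gives a recurrent $r$ with $(ge)(p,r)=(eg^{-1})(r,p)=1$.

It follows that setting $[p]g=[q]$ whenever $p\sim_gq$ defines an action of $H$ on $\Omega$. Since $g^{-1}$ is a positive power of $g$,
$$g\text{ fixes }[p]\iff g(p,p)=1. \tag{1}$$

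This action is faithful. If $g$ fixes all classes, then (†) and (1) give $e\le ege=g$ entrywise. Likewise $e\le g^{-1}$, and multiplying by $g$ gives $g\le e$. So $g=e$.

No path joins two different automata of the family. Each orbit therefore consists of classes of states of a single automaton, and has fewer than $2^{n-2}$ points. By Babai's theorem there is a recurrent state $p$ such that the image under $\chi$ of the stabilizer of $[p]$ does not contain $\mathrm{Alt}(n)$.

*The subgroup and the map.* Let $\mathcal N$ be the automaton containing $p$, and let $C$ be the strongly connected component of $p$. Put
$$K=\{\varphi(w): w\in\Gamma^*\text{ labels a closed path at }p\}.$$
This is a submonoid of a finite group, hence a subgroup. If a nonempty word $w$ labels a closed path at $p$, then $e\,\mathcal M(w)\,e$ fixes $[p]$, by (1). So $K$ lies in the image of the stabilizer and does not contain $\mathrm{Alt}(n)$.

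For $q\in C$, let $f(q)=K\varphi(u)$, where $u$ labels a path from $p$ to $q$. If $v$ labels a path back to $p$, then $\varphi(uv)\in K$, so $K\varphi(u)=K\varphi(v)^{-1}$. Thus $f(q)$ does not depend on the choice of $u$, and (a) follows.

*Property (b).* Every nonempty word $v$ labels some path inside $C$. To see this, take a word $z$ with $\mathcal M(z)=e$. Some positive power of $e\,\mathcal M(v)\,e$ equals $e$. So a power of $zvz$ labels a closed path at $p$, and that path stays in $C$.

Now fix $x$ and $u$, and enumerate $X=\{x_1,\dots,x_m\}$. As $G$ is transitive on $X$, we can choose nonempty words $v_1,\dots,v_m$ in turn so that
$$x_i\,\varphi(v_1u\,v_2u\cdots v_{i-1}u\,v_i)=x\qquad(1\le i\le m).$$
Take a path in $C$ with label $v_1u\cdots v_mu$. Its first state is mapped by $f$ to some $x_i$. By (a), the subpath that reads the copy of $u$ after $v_i$ starts at a state mapped to $x$. ∎

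**Proof of Theorem 1.** We use the following consequence of the description of subgroups of small index.

> **Dixon and Mortimer (1996, Theorems 5.2A and 5.2B).** For all sufficiently large $n$, if $G$ is $\mathrm{Alt}(n)$ or $\mathrm{Sym}(n)$ and $K\le G$ has index less than $2^{n/4}$, then there is a set $\Delta$ of fewer than $n/2$ points such that $K$ maps $\Delta$ to itself and contains every even permutation that fixes $\Delta$ pointwise.

Suppose first that $n$ is below the threshold of this statement, or that $3s\ge2^{n/4}$. Then $2^{O(n)}=s^{O(1)}$, and both claims follow from Proposition 1(2), applied to $\mathcal A$ with a single bag.

Otherwise, by (∗) and Proposition 2, we can apply Proposition 3 to the automata $\mathcal N_\pi$, after deleting the transitions on actions outside $\Gamma$. By (b) the map $f$ is onto, so $K$ has index at most $3s$. Take $\Delta$ as above and let $r=|\Delta|$. Since $K$ does not contain $\mathrm{Alt}(n)$, we have $r\ge1$. Since $G$ is transitive on the $r$-element sets, $\binom nr\le3s$. Hence $n\le3s$ and $r\le\log_2(3s)$.

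For $q\in C$ with $f(q)=Kg$, put $\Delta(q)=\Delta g$. By (a), a path in $C$ from $q$ to $q'$ with label $u$ satisfies $\Delta(q')=\Delta(q)\varphi(u)$. By (b), such a path exists for every $u$ and every prescribed $r$-element set $\Delta(q)$. Let $x_0$ be the initial state of $\mathcal A$.

(1) Choose $r$-element sets $S_1,S_2$ with $S_1\cap S_2=\{x_0\}$. For each state $y$ of $\mathcal A$, put
$$L_{i,y}=\{u:y\in S_i\varphi(u)\}.$$
This language is accepted by the restriction of $\mathcal N$ to $C$, where $q$ is initial if $\Delta(q)=S_i$ and final if $y\in\Delta(q)$. That automaton has shape $(s,3)$. Moreover, $L(\mathcal A)$ is the union of the sets $L_{1,y}\cap L_{2,y}$ over the final states $y$. Proposition 1(2) gives the claim.

(2) Form an automaton with states $(q,x)$, where $q\in C$ and $x\in\Delta(q)$. For each transition $q\xrightarrow{a}q'$ in $C$, it has the transitions $(q,x)\xrightarrow{a}(q',x\varphi(a))$. A state $(q,x)$ is initial if $x=x_0$, and final if $x$ is final in $\mathcal A$. This automaton accepts only words of $L(\mathcal A)$, and by (b) it accepts all of them. It has shape $(s,3r)$, so Proposition 1(2) gives the claim. ∎

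**Proof of Proposition 4.** Suppose that $t=c(\log_2N+1)$ is less than $\delta|Y|/4$.

For every $Z\subseteq Y$ with $|Z|\le t$, the graph on $Y\setminus Z$ then has a component with more than $|Y|/2$ vertices, which we call *large*. Otherwise some union $U$ of components would have between $|Y|/4$ and $|Y|/2$ vertices. It would have at least $\delta|Y|/4$ neighbors outside $U$, all of them in $Z$.

A *walk* consists of a starting vertex $y$ and a word over $\Gamma_0$. A *lift* of the walk is a path in $C$ with that label whose first state is mapped to $y$. By (a), $f$ maps all the states of a lift to vertices visited by the walk.

For $i=0,\dots,\lfloor\log_2N\rfloor+1$, we construct a set $Z_i\subseteq Y$ with $|Z_i|\le ci$ and a subtree $T_i$ with at most $N/2^i$ nodes, such that:

> every walk within the large component $Y_i$ of $Y\setminus Z_i$ has a lift within the bags of $T_i$.

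For $i=0$, take $Z_0=\emptyset$ and the whole tree, and use (b).

Suppose $Z_i$ and $T_i$ are given. The tree $T_i$ is nonempty because $Y_i$ is. Obtain $Z_{i+1}$ by adding to $Z_i$ the vertices of $Y$ that are images of states in the bag of a centroid of $T_i$. Two large components intersect, so $Y_{i+1}\subseteq Y_i$. Every walk in $Y_{i+1}$ therefore has a lift within $T_i$. This lift avoids the centroid's bag, so it lies within one component of $T_i$ without the centroid.

A single component serves for all the walks. Otherwise, choose for each component a walk in $Y_{i+1}$ that has no lift in it. Since $Y_{i+1}$ is connected and every step can be reversed, these walks can be joined into one walk in $Y_{i+1}$. That walk has no lift in any component, which is impossible. Let $T_{i+1}$ be a component that serves for all the walks.

At the last index, $T_i$ has fewer than one node while $Y_i$ is nonempty. This is a contradiction. ∎

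## Appendix B

We prove the lower bounds. The first one uses the following result.

> **Kassabov (2007, Theorem 2).** There are constants $L$ and $\delta>0$ such that every group $\mathrm{Alt}(n)$ has a generating set with at most $L$ elements whose Cayley graph is a $\delta$-expander.

**Proof of Theorem 2.** Fix $\ell$ with $2^\ell>2L$, and regard $\Gamma=\{a,b\}^\ell\setminus\{b^\ell\}$ as an alphabet. Let $\varphi$ map $\Gamma$ onto the set consisting of Kassabov's generators and their inverses. This defines a giant automaton $\mathcal A$ on $\{1,\dots,n\}$, with 1 as its initial and only final state. For $u\in\Gamma^*$, let $\bar u\in\{a,b\}^*$ be the word that $u$ spells.

Read an infinite word in blocks of length $\ell$, starting from the point 1. A block in $\Gamma$ moves the point according to $\varphi$, and the block $b^\ell$ leaves it in place. Let $P_n$ consist of the words in which the point is 1 whenever the block $b^\ell$ is read. A deterministic automaton for $P_n$ stores the point and the part of the current block read so far, so it has $O(n)$ states. Moreover,
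$$\bar u\,b^\omega\in P_n\iff u\in L(\mathcal A).$$
For finite words we use $\{\bar u:u\in L(\mathcal A)\}$, and the argument below is unchanged.

Let $\psi$ define $P_n$, with programs of length at most $s$. For each program $\pi$ of $\psi$, we build an automaton $\mathcal N'_\pi$ over $\Gamma$. Its states are the pairs $(q,v)$, where $q$ is a state of $\mathcal N_\pi$ and $v\in\{a,b\}^*$ has length at most $\ell$. Its transitions are
$$(q,\varepsilon)\xrightarrow{\gamma}(q,\bar\gamma)\quad\text{for }\gamma\in\Gamma,$$
$$(q,xv)\xrightarrow{\varepsilon}(q',v)\quad\text{for }q\xrightarrow{x}q'\text{ in }\mathcal N_\pi,\ x\in\{a,b,\varepsilon\}.$$
It has shape $(s,c)$ for the constant $c=3\cdot2^{\ell+1}$. A word $w$ labels a path from $(p,\varepsilon)$ to $(q,\varepsilon)$ exactly when $\bar w$ labels a path from $p$ to $q$ in $\mathcal N_\pi$.

Hence, if $w$ is idle for the automata $\mathcal N'_\pi$, then $\bar w$ is idle for $\psi$. By Proposition 2 and (∗), this implies $\varphi(w)=1$.

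If $cs\ge2^{n-2}$, we are done. Otherwise Proposition 3 gives a proper subgroup $K$ of $\mathrm{Alt}(n)$. Since $\mathrm{Alt}(n)$ is simple, it acts faithfully on the coset space $X$, so $|X|\ge n$.

The graph on $X$ is a $\delta$-expander. Indeed, the map $g\mapsto Kg$ has fibers of equal size, and the outside neighbors of the preimage of a set $U$ form the preimage of the outside neighbors of $U$. Proposition 4 now gives
$$c(\log_2s+1)\ge\delta n/4,$$
so $s=2^{\Omega(n)}$. ∎

**Proof of Theorem 4, items (2) and (3).** Let $\Gamma$ be the set of flips. They act on $\{0,1\}^n$ as the NOT, controlled-NOT and Toffoli gates. For $n\ge4$ these gates are even permutations, and every even permutation is a product of them (Shende et al. 2003). We thus have a giant automaton with $2^n$ states, whose group $G=\mathrm{Alt}(2^n)$ is simple.

We first show that some $w\in\Gamma^+$ is idle for $\psi$ and has $\varphi(w)\ne1$. Suppose not, and let $s$ be the length of the longest program in $\psi$. Since $3s<2^{2^n-2}$, Proposition 3 applies to the automata $\mathcal N_\pi$ restricted to $\Gamma$. It gives a coset space $X$ on which $G$ acts faithfully.

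Let $\Gamma_0$ be the set of flips with $|J|\le1$. They are involutions, and they generate the group $G_0$ of invertible affine maps of $\mathbb F_2^n$. By Gaussian elimination, every element of $G_0$ is a product of at most $n^2+n\le2n^2$ of them. By faithfulness, the translations act nontrivially on some orbit $Y\subseteq X$ of $G_0$.

*The orbit is large.* Decompose $\mathbb R^Y$ into common eigenspaces of the translations, one for each character of $\mathbb F_2^n$. The trivial character occurs, and so does some nontrivial one. The linear maps in $G_0$ permute these eigenspaces, and they act transitively on the nontrivial characters. So all $2^n$ characters occur, and $|Y|\ge2^n$.

*The orbit expands.* Let $U\subseteq Y$ with $|U|\le|Y|/2$. The average of $|Ug\setminus U|$ over $g\in G_0$ is
$$|U|\,(1-|U|/|Y|)\ \ge\ |U|/2 .$$
Also, $|Ugg'\setminus U|\le|Ug\setminus U|+|Ug'\setminus U|$. Hence some generator moves at least $|U|/(4n^2)$ points out of $U$, and $Y$ is a $1/(4n^2)$-expander.

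Proposition 4 gives $3(\log_2s+1)\ge2^n/(16n^2)$, contrary to the assumption on $\psi$. So the required word $w$ exists.

Let $h=\varphi(w)$, and take $k_0$ from Proposition 2. Choose a word $z_0\in\Gamma^*$ which, for every $g\in G$, has a prefix $yw^{k_0}$ with $\varphi(y)=g$. Put $z=z_0^{|G|}$.

Let $u\in\Gamma^*$ have $z$ as a factor. Suppose that we insert a copy of $w$ in front of several disjoint occurrences of $w^{k_0}$, which follow the prefixes $y_1<\dots<y_j$ of $u$. By Proposition 2, the new word $u'$ is such that $\psi$ has the same truth value on $u'\,check^\omega$ and on $u\,check^\omega$. Performing the insertions from right to left, we see that
$$\varphi(u')=h_1\cdots h_j\,\varphi(u),\qquad\text{where } h_i=\varphi(y_i)\,h\,\varphi(y_i)^{-1}.$$

In each copy of $z_0$ we may choose any conjugate of $h$, or make no insertion. As $G$ is simple, the conjugates of $h$ generate it, and every element is a product of fewer than $|G|$ of them. So $\varphi(u')$ can be made equal to any element of $G$. In particular, $u'\,check^\omega$ can be made a trace, and it can be made a word that is not a trace. This proves (3), and (2) follows. ∎

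## Appendix C

We prove the upper bounds. Fix a Büchi automaton without $\varepsilon$-transitions, with state set $Q$, initial state $q_0$ and accepting set $F$. Let $n=|Q|$ and $d=2n$, and let $M$ be the monoid of $d\times d$ Boolean matrices.

We add to the states a bit that records a visit to $F$. Each transition $p\xrightarrow{a}q$ gives the transitions $(p,i)\xrightarrow{a}(q,j)$, where $j=1$ exactly when $i=1$ or $q\in F$. Let $h:\Sigma^*\to M$ be the transition morphism of this automaton.

For nonempty words $u_1,u_2,\dots$, the set of states from which $u_1u_2\cdots$ is accepted depends only on the matrices $y_i=h(u_i)$. We denote it by $Acc(y_1,y_2,\dots)$, and we write $Acc(y^\omega)$ for a constant sequence. This set does not change when consecutive factors are grouped. It is determined by $y_1$ and $Acc(y_2,y_3,\dots)$.

**Lemma 1.** For $m\in M$, let $Y_m=\{y\in mM: m\in ymM\}$. If $y_1,y_2,\dots$ belong to $Y_m\cap h(\Sigma^+)$, then $Acc(y_1,y_2,\dots)=Acc(y_1^\omega)$.

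*Proof.* For $y\in Y_m$ we have $mM\subseteq ymM\subseteq yM\subseteq mM$, so these sets are equal. For $y,y'\in Y_m$, it follows that $yy'mM=ymM=mM$. Thus $Y_m$ is closed under products.

If $e,e'\in Y_m\cap h(\Sigma^+)$ are idempotents, then $eM=e'M$, so $ee'=e'$ and $e'e=e$. Grouping the sequence $e,e',e,e',\dots$ in two ways gives $Acc(e^\omega)=Acc(e'^\omega)$. Every element has an idempotent power. Hence $Acc(y^\omega)$ is the same set for all $y\in Y_m\cap h(\Sigma^+)$.

By Ramsey's theorem, $y_1,y_2,\dots$ can be grouped into a sequence $x,e,e,\dots$. Then $Acc(x,e,e,\dots)=Acc(x,x,x,\dots)=Acc(y_1^\omega)$. ∎

> **Jecker (2021, Theorem 2).** If $e_1,\dots,e_k\in M$ are idempotents with $Me_1M\supsetneq\dots\supsetneq Me_kM$, then $k\le(d^2+d+2)/2$.

**Lemma 2.** Let $m_0,\dots,m_k\in M$ satisfy $m_{j+1}\in m_jMm_j$ and $m_j\notin m_{j+1}M$ for all $j<k$. Then $k<(d^2+2)^2$.

*Proof.* The ideals $Mm_jM$ decrease strictly. Indeed, write $m_{j+1}=m_jz$, and suppose that $m_j=xm_{j+1}y$. Then $m_j=x^im_j(zy)^i$ for all $i$. Choosing $i\ge1$ with $(zy)^i$ idempotent gives $m_j=m_j(zy)^i\in m_{j+1}M$, a contradiction.

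Let $r=d^2+1$. The matrix $m_{j+r}$ is a product $m_jz_1m_jz_2\cdots m_j$ with $2^r>|M|$ displayed factors $m_j$. Two of the prefixes ending in such a factor have the same value $p$. Thus $p=py$ for some $y\in Mm_j$, and $p=pe$ for the idempotent power $e$ of $y$. It follows that
$$Mm_{j+r}M\subseteq MeM\subseteq Mm_jM .$$

If $k\ge(d^2+2)^2$, apply this with $j=i(r+1)$ for $i=0,\dots,d^2+1$. We obtain $d^2+2$ idempotents with strictly decreasing ideals, contrary to Jecker's bound. ∎

**Proof of Theorem 3.** A $d\times d$ array of formulas denotes a matrix at each position of a word $\sigma$. A Boolean circuit can be applied to such arrays with a constant number of new subformulas per gate. So any polynomial-time operation on matrices costs polynomially many subformulas.

This covers products, equality, and the test $m\in yM$. For the last one, compute the largest $z$ with $yz\le m$ and check whether $yz=m$. It also covers the test $q_0\in Acc(x,y,y,\dots)$, which is a reachability question and which we denote by $Accept(x,y)$.

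Call a formula a *marker* for $\sigma$ if it holds at infinitely many positions. For a marker $\mu$, let $t^\mu$ be the first position strictly after $t$ at which $\mu$ holds. We need three constructions.

*Moving to the next mark.* The formula $X_\mu\alpha=\bigcirc(\neg\mu\ \mathcal U\,(\mu\wedge\alpha))$ has at $t$ the value that $\alpha$ has at $t^\mu$. We apply it to arrays entrywise.

*The matrix up to the next mark.* For indices $p,q$, let $\Sigma_{pq}$ be the sum of the actions $a$ with $h(a)(p,q)=1$. Let $\pi_{pq}$ be a program for the nonempty words $w$ with $h(w)(p,q)=1$. By Proposition 1(2), with a single bag, it can be chosen of length $|\Sigma|^{O(1)}2^{O(n)}$. A modality whose program would have an empty language is replaced by $\neg\top$.

Let $E_{rq}$ be $\neg\mu\ \mathcal U^{\pi_{rq}}\mu$, with the further disjunct $\mu$ when $r=q$. Then the array
$$V_\mu(p,q)=\bigvee_r\big(\langle\Sigma_{pr}\rangle\top\wedge\bigcirc E_{rq}\big)$$
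denotes $h(\sigma[t,t^\mu))$ at $t$.

*Choosing a recurring value.* Let $\beta$ be a formula and $V$ an array with entries $V^1,\dots,V^{d^2}$. Put
$$\gamma_0=\beta,\qquad B^i=\Box\Diamond(\gamma_{i-1}\wedge V^i),\qquad \gamma_i=\gamma_{i-1}\wedge(V^i\leftrightarrow B^i).$$
The array $Pick(\beta,V)$ with entries $B^i$ denotes the same matrix at all positions. If $\beta$ is a marker, then so is every $\gamma_i$. In that case $V$ takes this value at infinitely many positions satisfying $\beta$.

*The rounds.* Start with $\mu_0=\top$ and the identity matrix $m_0$. Writing $V_j$ for $V_{\mu_j}$, define
$$\begin{aligned}
\beta_j&=\mu_j\wedge(m_j\notin V_jm_jM), & b_j&=Pick(\beta_j,V_j),\\
\mu_{j+1}&=\beta_j\wedge(V_j=b_j)\wedge X_{\mu_j}(V_j\ne b_j), & m_{j+1}&=b_jm_j .
\end{aligned}$$
The values of $b_j$ and $m_j$ do not depend on the position. Also, $\mu_{j+1}$ implies $\beta_j$, which implies $\mu_j$.

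We claim that, if $\mu_j$ is a marker, then $V_j\in m_jM$ wherever $\mu_j$ holds. This is clear for $j=0$. Let $\mu_{j+1}$ be a marker that holds at $t$. Then $V_j=b_j$ at $t$ and $V_j\ne b_j$ at $t^{\mu_j}$, so $\mu_{j+1}$ fails at $t^{\mu_j}$. The segment from $t$ to $t^{\mu_{j+1}}$ therefore begins with two consecutive segments delimited by $\mu_j$. The first has matrix $b_j$, and the second has a matrix in $m_jM$. Hence $V_{j+1}\in m_{j+1}M$ at $t$, which proves the claim.

At the same position $t$, the claim gives $b_j\in m_jM$, so $m_{j+1}\in m_jMm_j$. The truth of $\beta_j$ at $t$ gives $m_j\notin m_{j+1}M$. By Lemma 2, $\mu_R$ is not a marker, where $R=(d^2+2)^2$.

*The last round.* Let $j<R$ be the unique index such that $\mu_j$ is a marker and $\mu_{j+1}$ is not. Put
$$\kappa_j=\mu_j\wedge\big(\Box\neg\beta_j\ \vee\ \Box(\mu_j\rightarrow V_j=b_j)\big).$$

This formula is a marker. That is clear if $\beta_j$ holds only finitely often. Otherwise, $V_j=b_j$ at infinitely many positions satisfying $\beta_j$. At a position satisfying $\mu_j$, the truth of $\beta_j$ depends only on the value of $V_j$. So $\beta_j$ holds wherever $\mu_j$ holds and $V_j=b_j$. Once $\mu_{j+1}$ has stopped holding, the next $\mu_j$-position after such a position again has $V_j=b_j$. The second disjunct of $\kappa_j$ is therefore eventually true.

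Let $t$ be the first positive position satisfying $\kappa_j$. Let $x=h(\sigma[0,t))$, and let $y$ be the value of $V_j$ at $t$. From $t$ on, the segments delimited by $\mu_j$ either all have matrices in $Y_{m_j}$ or all have the matrix $y$. In both cases, using Lemma 1 in the first, the suffix of $\sigma$ from $t$ is accepted exactly from the states in $Acc(y^\omega)$. Thus $\sigma$ is accepted if and only if $Accept(x,y)$ holds.

The required formula is
$$\bigvee_{j<R}\Big(\Box\Diamond\mu_j\ \wedge\ \neg\Box\Diamond\mu_{j+1}\ \wedge\ Accept\big(V_{\kappa_j},\,X_{\kappa_j}V_j\big)\Big).$$
There are $O(n^4)$ rounds, each adding polynomially many subformulas. The only programs are the $\pi_{pq}$, the $\Sigma_{pq}$, $\Sigma$ and $\Sigma^*$. Unfolding the shared subformulas gives the stated length. ∎

**Proof of Theorem 4, item (1).** Every instantiated law refers to at most two consecutive positions, and its body never refers to a later position than its head. We can therefore apply the splitting sequence theorem (Lifschitz and Turner 1994), which says that the answer sets of such a layered program are obtained one layer at a time.

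Consequently, a sequence $w_0,w_1,\dots$ of consistent complete states forms a temporal answer set over $\sigma$ exactly when both of the following hold:

- $w_0$ is an answer set of the initial state laws and the static causal laws;
- each $w_{t+1}$ is an answer set of the rules with head at position $t+1$, after their literals at position $t$ have been evaluated in $w_t$.

The second condition depends only on $w_t$, the action at $t$, and $w_{t+1}$. These temporal answer sets are therefore the infinite paths of a transition system with at most $2^n$ states.

The models of $\mathcal C$ are accepted by a Büchi automaton with $2^{O(|\mathcal C|)}$ states (Henriksen and Thiagarajan 1999). Take its product with the transition system, keep only the actions as labels, and add a fresh initial state. The result is a Büchi automaton for $Tr(D)$ with $2^{O(n+|\mathcal C|)}$ states. Theorem 3 concludes the proof. ∎
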